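# Independent tests of pairwise Markov properties for regression graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A pairwise Markov property attaches one conditional independence, and hence one test, to each missing edge of a regression graph. Properties that define the same model can differ in how their tests depend on each other. For Gaussian distributions, we determine all graphs and all choices of conditioning sets for which the tests are mutually independent, given at least $d^2$ observations on $d$ variables. For every other choice, Fisher's combination of the p-values exceeds its nominal level by an unbounded factor. We also determine the larger class of regression graphs for which some choice gives asymptotically independent tests. The widely used d-separation test, which conditions on joint parents, turns out to be exact only for special graphs. Its limiting size can be arbitrarily close to one half.

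## 1 Introduction

Regression graphs describe sequences of regressions in single or joint responses, given a set of context variables. Each missing edge stands for a conditional independence, but there is a choice of conditioning set. Sadeghi and Wermuth (2016) considered the past, the anteriors, the joint parents and the parents of one node. They proved that for compositional graphoids, and so for regular Gaussian distributions, each of these four choices is equivalent to the global Markov property.

With data, each choice becomes a list of tests. Shipley (2000) proposed to check a directed acyclic graph by conditioning on joint parents and combining the p-values by Fisher's method, on the ground that these tests are independent. This d-separation test was extended to graphs with correlated errors; see Shipley and Douma (2021). The question of which pairwise Markov properties do give independent tests seems not to have been asked.

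The closest known results are (1) the independence of successive partial correlations in a sequence of single-response regressions, which follows from Bartlett's decomposition; (2) the partition of a test between decomposable models into independent single-edge tests, see Wermuth (1976) and Lauritzen (1996, Chapter 5); (3) the independence of the partial correlations of a regular vine, see Lewandowski, Kurowicka and Joe (2009); and (4) limiting covariances of sample correlations, marginal or given all remaining variables, see Drton and Perlman (2007). Each concerns particular conditioning sets, and none gives a converse.

Here, the conditioning sets are arbitrary separating sets. Theorem 1 describes all choices with independent tests and shows that no other choice makes Fisher's method even conservative. Such choices exist only for graphs that are Markov equivalent to a directed acyclic graph. Theorem 2 characterizes the graphs for which independence can be attained in the limit, and its proof constructs the conditioning sets.

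Section 2 contains definitions. Section 3 treats finite samples and Section 4 large samples. A discussion follows in Section 5.

## 2 Some definitions and concepts for graphs and tests

The node set $N=\{1,\dots,d\}$ of a regression graph $G$ is split into ordered response components, followed by a context set $v$. The past of a component consists of the components after it and of $v$. Dashed lines join nodes within a response component, full lines join context nodes, and arrows point to a response $i$ from its parents, $\mathrm{pa}(i)$, which lie in its past, $\mathrm{pst}(i)$. Nodes in the past have larger numbers. For a set $A$ within one component, $\mathrm{pa}(A)$ is the union of the parent sets, and $A$ is *connected* if its dashed lines connect it. A directed acyclic graph, or DAG, has only single responses.

An inner node of a path is a *collision node* if each of its two edges is dashed or points to it. A set $c$ *separates* $i$ and $j$ if every $ij$-path has a non-collision inner node in $c$, or a collision node that is neither in $c$ nor an ancestor of a node in $c$. A *collision V* is a path of three nodes, with uncoupled endpoints, whose inner node is a collision node. Two regression graphs are Markov equivalent if and only if they have the same coupled pairs and the same collision Vs (Wermuth and Sadeghi, 2012, Theorem 1).

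Let $\mathcal M(G)$ be the set of positive definite $\Sigma$ for which $N(0,\Sigma)$ satisfies all independences given by separation. These are the covariance matrices generated by
$$X_i=\sum_{j\in \mathrm{pa}(i)}\beta_{ij}X_j+\eta_i\qquad(i\notin v),$$
where $\eta$ is independent of $X_v$, the covariances of $\eta$ vanish at missing dashed lines, and the concentrations of $X_v$ vanish at missing full lines. An independence holds throughout $\mathcal M(G)$ only if it is a separation. For both facts, see Richardson and Spirtes (2002, Sections 7 and 8).

An undirected graph is *chordal* if it has no chordless cycle of four or more nodes. Its maximal complete sets, the cliques, can then be arranged in a junction tree, in which the intersection of two cliques lies in every clique between them. Its edges can also be oriented to give a DAG without collision Vs; see Lauritzen (1996, Chapter 2).

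Suppose that $G$ has $m\ge1$ missing edges. A *pairwise property* $c$ assigns to each missing edge $p=ij$ a set $c(p)$ that separates $i$ and $j$. For a DAG and $i<j$, the four choices of Sadeghi and Wermuth are, with $i$ and $j$ themselves removed,

- (P1): $\mathrm{pst}(i)$;
- (P2): the ancestors of $i$ or $j$;
- (P3): $\mathrm{pa}(i)\cup\mathrm{pa}(j)$;
- (P4): $\mathrm{pa}(i)$.

Let $S$ be the matrix of sums of squares and products of $n\ge d$ independent observations from $N(0,\Sigma)$. If means are estimated, $n$ is reduced by one. Writing $c=c(p)$ and unions by juxtaposition, the sample partial correlation $r_p$ satisfies
$$1-r_p^2=\frac{\det S_{ijc}\,\det S_c}{\det S_{ic}\,\det S_{jc}}.\tag{1}$$
Under $i\perp\!\!\!\perp j\mid c$, this ratio has a beta distribution with parameters $(n-|c|-1)/2$ and $1/2$. The p-value $\pi_p$ is its lower tail probability, so that
$$\pi_p\le \mathrm{const}\cdot(1-r_p^2)^{(n-d+1)/2}.\tag{2}$$
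Fisher's test refers $C=-2\sum_p\log\pi_p$ to the $\chi^2_{2m}$ distribution.

## 3 Pairwise Markov properties with independent tests

For $A\subseteq B$, the interval $[A,B]$ is the family of sets $T$ with $A\subseteq T\subseteq B$. A DAG $D$ and a pairwise property $c$ define the intervals
$$[\,i,\ i\cup\mathrm{pa}_D(i)\,]\quad(i\in N),\qquad\quad[\,p,\ p\cup c(p)\,]\quad(p\text{ missing}).\tag{3}$$
Those of the first kind make up the characteristic imset of Studený, Hemmecke and Lindner (2010). Those of the second kind are the constrained sets of Hu and Evans (2022).

We call $c$ *chordally generated over $D$* if the complete undirected graph on $N$ can be built from the graph without nodes, through chordal graphs only, by steps of two kinds:

- **(A)** add a node $i$ and join it to $\mathrm{pa}_D(i)$, which must already be present and complete;
- **(B)** add an edge $p$, missing in $D$, between two present nodes whose common neighbours are exactly $c(p)$.

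**Theorem 1.** *Let $c$ be a pairwise property of a regression graph $G$, and let $n\ge d^2$. The following are equivalent.*

*(a) The statistics $r_p$ are mutually independent for every $\Sigma\in\mathcal M(G)$.*

*(b) For some constant $K$, $\Pr_\Sigma(C\ge t)\le K\Pr(\chi^2_{2m}\ge t)$ for all $t$ and all $\Sigma\in\mathcal M(G)$.*

*(c) $G$ is Markov equivalent to a DAG $D$ for which the intervals (3) partition the nonempty subsets of $N$.*

*(d) $G$ is Markov equivalent to a DAG $D$ over which $c$ is chordally generated.*

*In that case, (c) and (d) hold for every DAG equivalent to $G$, and (a) holds for every $n\ge d$.*

An example shows the method of proof. Take the graph with arrows $1\leftarrow2$, $2\leftarrow3$ and $2\leftarrow4$. Here $c(34)=\emptyset$.

With (P3) or (P4), $c(13)=c(14)=\{2\}$, and the set $\{1,3,4\}$ lies in no interval. Let all four variables be independent. With probability of order $\varepsilon^{2n}$, the data vectors of nodes 1, 3 and 4 agree up to $\varepsilon$. These two coincidences make three p-values small, with product of order $\varepsilon^{3n-5}$, so (b) fails.

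With (P1) or (P2), the set $\{1,3,4\}$ lies in two intervals, and (c) fails again.

The choice $c(14)=\{2\}$, $c(13)=\{2,4\}$ is chordally generated. One adds nodes 4 and 3, edge 34, nodes 2 and 1, edge 14 and edge 13.

The following lemma counts coincidences in general. Attach to each node $i$ a vector $f_i$, and let $h(T)$ be the rank of $(f_i)_{i\in T}$. Call a missing edge $p=ij$ *violated* if $f_i$ and $f_j$ are nonzero and proportional modulo the span of the vectors of $c=c(p)$. Equivalently, $h(ic)+h(jc)-h(ijc)-h(c)=1$.

**Lemma 1.** *Assume (b) and $n\ge d^2$. Let $D$ be any DAG with $\mathcal M(D)\subseteq\mathcal M(G)$, and let $R$ be the set of nodes $i$ for which $f_i$ is not in the span of the vectors of $\mathrm{pa}_D(i)$. Then at most $\mu=|R|-h(N)$ missing edges are violated.*

*Proof.* For $i\notin R$, write $f_i=\sum_{j\in\mathrm{pa}_D(i)}\beta_{ij}f_j$. The vectors of $R$ span all the others. Choose a basis indexed by $R_0\subseteq R$, and write $f_i=\sum_{b\in R_0}\gamma_{ib}f_b$ for all $i$.

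Let $Y_1,\dots,Y_d$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $0<\varepsilon<1$. Define the data vectors by
$$X_i=Y_i\quad(i\in R),\qquad X_i=\sum_j\beta_{ij}X_j+\varepsilon Y_i\quad(i\notin R).$$
They form a sample from a member of $\mathcal M(D)$. Put $Z_i=(Y_i-\sum_b\gamma_{ib}Y_b)/\varepsilon$ for the $\mu$ nodes of $R\setminus R_0$, and $Z_i=Y_i$ otherwise. Let $E$ be the event that all eigenvalues of $Z^{\mathsf T}Z$ lie in $[1,2]$. The map $Z\mapsto Y$ has Jacobian $\varepsilon^{n\mu}$, and $Y$ is bounded on $E$. Hence $\Pr(E)\ge\mathrm{const}\cdot\varepsilon^{n\mu}$. Here and below, constants do not depend on $\varepsilon$.

By induction along $D$,
$$X_i=\sum_{b\in R_0}\gamma_{ib}Z_b+\varepsilon W_i,$$
where $W_i=0$ on $R_0$, $W_i=Z_i$ on $R\setminus R_0$, and $W_i=Z_i+\sum_j\beta_{ij}W_j$ outside $R$. The columns $(Z_{R_0},W_{N\setminus R_0})$ arise from $Z$ by a fixed invertible transformation.

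Let $\Gamma$ be the Gram matrix of the vectors $(\gamma_{ib})_b$, and let $J$ be the diagonal indicator matrix of $N\setminus R_0$. On $E$, the matrix $S$ lies between two constant multiples of $\Gamma+\varepsilon^2J$ in the positive semidefinite order. Since $\Gamma+J$ is positive definite, the same holds with $\Gamma+\varepsilon^2I$. Thus $\det S_T$ has exact order $\varepsilon^{2(|T|-h(T))}$ for every $T$.

Suppose that $\nu>\mu$ edges are violated. By (1), each has $1-r_p^2$ of order $\varepsilon^2$ on $E$. By (2), on $E$,
$$C\ge 2\nu(n-d+1)\log(1/\varepsilon)-\mathrm{const}.$$
The $\chi^2_{2m}$ tail at this value is $O(\varepsilon^{\nu(n-d+1)}|\log\varepsilon|^{m-1})$. Letting $\varepsilon\to0$ in (b) gives
$$n\mu\ge\nu(n-d+1)\ge(\mu+1)(n-d+1).$$
Then $n\le(\mu+1)(d-1)<d^2$, a contradiction. $\square$

*Proof of Theorem 1.*

**(a)⇒(b):** The p-values are independent and uniform, so $C$ has exactly the $\chi^2_{2m}$ distribution.

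**(b)⇒(c):** We apply Lemma 1 repeatedly. Vectors that are not specified are zero.

*Step 1: the context graph is chordal.* Suppose that $W$ is a chordless cycle of $w\ge4$ context nodes. Each missing edge $p\subseteq W$ has $2\le|c(p)\cap W|\le w-2$. Take $D$ without arrows, and put the vectors of $W$ in general position in $\mathbb R^{s+1}$. The violated edges are those $p\subseteq W$ with $|c(p)\cap W|=s$, so there are at most $w-s-1$ of them. Summing over $s=2,\dots,w-2$ allows at most $(w-2)(w-3)/2$ missing edges in $W$. But there are $w(w-3)/2$.

*Step 2: $G$ is equivalent to a DAG.* For a response $i$, let $\mathrm{cl}(i)$ consist of $i$, its parents and its dashed neighbours. We claim that $\mathrm{cl}(i)$ and $\mathrm{cl}(j)$ are nested for every dashed line $ij$.

Otherwise, take $a\in\mathrm{cl}(i)\setminus\mathrm{cl}(j)$ and $b\in\mathrm{cl}(j)\setminus\mathrm{cl}(i)$. Then $aj$ and $ib$ are missing edges, with $i\notin c(aj)$ and $j\notin c(ib)$. Let $x,y$ be linearly independent. In each case below, $D$ is Markov equivalent to a graph obtained from $G$ by deleting edges, and $\mu=1$.

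- Suppose $a\in c(ib)$; the case $b\in c(aj)$ is symmetric. Let $D$ have the arrows $i\to j\leftarrow b$, and put $f_i=x$, $f_b=y$, $f_a=f_j=x+y$. Both $ib$ and $aj$ are violated.
- Suppose $a\notin c(ib)$, $b\notin c(aj)$, and $a,b$ are coupled. Let $D$ have the arrows $i\to j$ and $a\to b$, and give all four nodes the vector $x$. Both $ib$ and $aj$ are violated.
- Suppose $a\notin c(ib)$, $b\notin c(aj)$, and $ab$ is missing. The set $c(ab)$ cannot contain both $i$ and $j$; by symmetry, let $j\notin c(ab)$. Let $D$ have the arrow $b\to j$, and put $f_a=f_b=f_j=x$. Both $aj$ and $ab$ are violated.

Each case contradicts Lemma 1, which proves the claim.

Now orient each dashed line towards the endpoint with the larger value of $|\mathrm{cl}|$, breaking ties by the node numbers. Orient the chordal context graph without collision Vs. The result is acyclic and has no new collision V. No collision V is lost: if $k,i,l$ is one and $il$ is dashed, then $k\in\mathrm{cl}(i)\setminus\mathrm{cl}(l)$, so the line is oriented towards $i$. Hence $G$ is equivalent to a DAG; compare Wermuth and Sadeghi (2012, Theorem 2).

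*Step 3: the partition.* Let $D$ be any DAG equivalent to $G$. For $|T|\ge2$, put the vectors of $T$ in general position in $\mathbb R^{|T|-1}$. An edge $p$ is violated exactly when its interval contains $T$. Also, $\mu$ equals one minus the number of node intervals containing $T$. By Lemma 1, $T$ lies in at most one interval. Each singleton lies in exactly one, so the intervals are disjoint.

We next count conditioning sets by size, as with the level degrees of Studený (2005). Let $m_s$ be the number of $p$ with $|c(p)|=s-1$. Putting all $d$ vectors in general position in $\mathbb R^s$ gives
$$m_s\le\#\{i:|\mathrm{pa}_D(i)|<s\}-s,\qquad s=1,\dots,d.$$
The left sides add up to $m$. The right sides add up to $\sum_i(d-|\mathrm{pa}_D(i)|)-d(d+1)/2$, which is also $m$. So equality holds for each $s$, and the total size of the intervals is
$$\sum_i2^{|\mathrm{pa}_D(i)|}+\sum_{s=1}^d2^{s-1}m_s=d\,2^d-\sum_{s=1}^ds\,2^{s-1}=2^d-1.$$
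They therefore cover all nonempty sets.

**(c)⇒(d):** We construct the steps backwards from the complete graph. Suppose that $H$ is chordal and that its nonempty complete sets are partitioned by the intervals not yet removed. Each clique $Q$ is then the upper end of an interval, with lower end $b(Q)$, say.

Some $b(Q)$ lies in no other clique. If not, each $Q$ has a neighbour in a junction tree that contains $b(Q)$, and we let $Q$ select the tree edge to this neighbour. There are fewer tree edges than cliques, so some edge $QQ'$ is selected from both ends. Then $Q\cap Q'$ lies in two intervals, which is impossible.

Take such a $Q$. If $b(Q)$ is a node $i$, its neighbours are the complete set $\mathrm{pa}_D(i)$, and we delete $i$. If $b(Q)$ is a pair $p$, its common neighbours are the complete set $c(p)$, and we delete the edge $p$. This preserves chordality, because a new chordless cycle would have had $p$ as its only chord, and so would consist of $p$ and two uncoupled common neighbours.

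In both cases, the complete sets lost are exactly those of $[b(Q),Q]$. We remove this interval and continue until no node remains.

**(d)⇒(a), for $n\ge d$:** Fix $\Sigma\in\mathcal M(D)$. At each stage $H$, the marginal distribution of the nodes present has zero concentrations at the missing edges of $H$. Step (B) clearly preserves this. In step (A), no descendant of $i$ is present, so $i$ is independent of the other present nodes given $\mathrm{pa}_D(i)$. The concentration matrix therefore changes only within the complete set $i\cup\mathrm{pa}_D(i)$.

Consider a step (B) that adds $p=ij$ to $H$. The set $c(p)$ separates $i$ and $j$ in $H$, since a shortest path avoiding it would form a chordless cycle of four or more nodes with $p$. So $r_p$ has the same distribution throughout the Gaussian concentration graph model of $H$.

This model is a regular exponential family. The entries of $S$ on the diagonal and on the edges of $H$ are complete and sufficient, so by the theorem of Basu (1955), $r_p$ is independent of them. Every earlier $r_q$ is a function of these entries: the common neighbours of two uncoupled nodes in a chordal graph are complete, and hence $q\cup c(q)$ is complete in $H$. Thus each $r_p$ is independent of all earlier ones jointly. $\square$

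Every property in Theorem 1 defines the Gaussian model. To see this, write $\log\det\Sigma_A=\sum_{\emptyset\ne T\subseteq A}\lambda(T)$ for any positive definite $\Sigma$, and sum $\lambda$ over the intervals (3). With $\rho_p$ the partial correlation of $p$ given $c(p)$, this gives
$$\det\Sigma=\prod_i\mathrm{var}(X_i\mid X_{\mathrm{pa}_D(i)})\ \prod_p(1-\rho_p^2).\tag{4}$$
The determinant is also the product of the variances given the whole past in $D$. So if all $\rho_p$ vanish, then $\Sigma\in\mathcal M(D)$.

**Corollary 1.** *Let $G$ be a DAG, let $n\ge d^2$, and put $F(i)=\mathrm{pst}(i)\setminus\mathrm{pa}(i)$. The tests are mutually independent throughout $\mathcal M(G)$*

- *for (P1), and for (P4), if and only if every $F(i)$ has at most one node;*
- *for (P2), if and only if every $F(i)$ contains at most one ancestor of $i$ and its other nodes are totally ordered by ancestry;*
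- *for (P3), if and only if every $F(i)$ is complete.*

*They are always independent for the classical successive choice*
$$\text{(P5):}\qquad c(ij)=\mathrm{pa}(i)\cup\{k:k>j\},\qquad i<j.$$

*Proof.* In all five cases, $\mathrm{pa}(i)\subseteq c(ij)\subseteq\mathrm{pst}(i)$. Sort the sets $T$ by their smallest node $i$. Then (c) says that the intervals $[j,\,j\cup(c(ij)\cap F(i))]$ partition the nonempty subsets of $F(i)$. The interval containing $F(i)$ itself consists of all subsets that contain its node $j$. By induction, (c) holds exactly when each $F(i)$ can be ordered so that $c(ij)\cap F(i)$ is the set of predecessors of $j$. Inserting the five choices gives the result. $\square$

Thus the d-separation test is not exact even for a Markov chain of five variables.

## 4 Pairwise Markov properties with asymptotically independent tests

Regard linear combinations of the variables as vectors, with covariance as the inner product. Let $L_A$ be the span of $X_A$, and let $e_{i|c}$ be the standardized residual of $X_i$ given $X_c$. For $p=ij$, put $\psi_p=e_{i|c(p)}\,e_{j|c(p)}$.

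Under the model, the delta method shows that $r_p$ differs from the sample mean of $\psi_p$ by $o_P(n^{-1/2})$. So the $\sqrt n\,r_p$ converge jointly to standard Gaussian variables $Z_p$. For $q=kl$, $c=c(p)$ and $c'=c(q)$, their covariances are
$$E(\psi_p\psi_q)=\langle e_{i|c},e_{k|c'}\rangle\langle e_{j|c},e_{l|c'}\rangle+\langle e_{i|c},e_{l|c'}\rangle\langle e_{j|c},e_{k|c'}\rangle.\tag{5}$$
Call a pairwise property *orthogonal* if (5) vanishes for all $p\ne q$ and all $\Sigma\in\mathcal M(G)$.

Fisher's test keeps every nominal level in the limit if and only if the property is orthogonal. Sufficiency is clear. Without orthogonality, the correlation matrix of the $Z_p$ has an eigenvalue $\lambda>1$ for some $\Sigma$. The limit of $C$ is at least $\sum_pZ_p^2$, whose tail is at least that of $\lambda\chi_1^2$ and so eventually exceeds that of $\chi^2_{2m}$.

**Theorem 2.** *A regression graph has an orthogonal pairwise property if and only if*

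*(i) its graph of full lines is chordal;*

*(ii) its graph of dashed lines is chordal; and*

*(iii) whenever $A$, $B$ and $A\cup B$ are connected sets of responses, $\mathrm{pa}(A)\cap\mathrm{pa}(B)$ separates $\mathrm{pa}(A)\setminus\mathrm{pa}(B)$ from $\mathrm{pa}(B)\setminus\mathrm{pa}(A)$.*

*The property can then be chosen to be equivalent to the global Markov property for regular Gaussian distributions.*

For example, take the seemingly unrelated regressions with a dashed line 12 and arrows $1\leftarrow3$, $2\leftarrow4$. If 3 and 4 are joined by a full line, then (iii) fails. The only pairwise property is $1\perp\!\!\!\perp4\mid3$ and $2\perp\!\!\!\perp3\mid4$, and (5) equals $-\mathrm{corr}(\eta_1,\eta_2)\,\mathrm{corr}(X_3,X_4)$.

If 3 and 4 are uncoupled, these two statements together with $3\perp\!\!\!\perp4$ are orthogonal. Yet this graph is not equivalent to a DAG, so no choice satisfies Theorem 1.

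The proof uses the duality of covariance and concentration graphs; see Kauermann (1996). For variables $X_W$ with covariance matrix $\Omega$, put $Y=\Omega^{-1}X_W$ and $c^*=W\setminus ijc$. The residual of $Y_i$ given $Y_{c^*}$ spans $L_{ijc}\ominus L_{jc}$, where $\ominus$ denotes the orthogonal complement. If $X_i\perp\!\!\!\perp X_j\mid X_c$, this space is spanned by $e_{i|c}$. Hence $Y_i\perp\!\!\!\perp Y_j\mid Y_{c^*}$, with the same $\psi_p$ up to sign. So $c\mapsto c^*$ matches the orthogonal properties of a graph of dashed lines with those of the same graph drawn with full lines.

*Proof of Theorem 2.* In the necessity parts, $c$ is orthogonal, and variables that are not specified are independent of everything else.

**Necessity of (i):** Let $W=\{1,\dots,w\}$, $w\ge4$, be a chordless context cycle, relabelled in cyclic order modulo $w$. For two disjoint arcs $A,B$ of the cycle, the model contains the distribution in which $X_A$ and $X_B$ are independent Markov chains with unit variances and neighbour correlation $\rho\in(0,1)$.

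First take uncoupled $s,t\in W$, and let $A,B$ be the two arcs of $W\setminus\{s,t\}$. The $\psi_{ij}$ with $i\in A$, $j\in B$ form an orthonormal basis of $L_A\otimes L_B$. For $a\in A$ and $b\in B$, Parseval's identity gives
$$1=\sum_{i\in A,\,j\in B}\langle X_a,e_{i|c(ij)}\rangle^2\,\langle X_b,e_{j|c(ij)}\rangle^2.$$
Each term is at most $\mathrm{var}(X_a\mid X_{c(ij)})\,\mathrm{var}(X_b\mid X_{c(ij)})$. This tends to zero as $\rho\to1$ if $c(ij)$ meets $A\cup B$. Hence some missing edge $p\subseteq W$ has $c(p)\cap W\subseteq\{s,t\}$, and separation forces equality.

There are as many pairs $\{s,t\}$ as missing edges in $W$. So every missing edge in $W$ has $|c(p)\cap W|=2$. In particular, the pair $k-1,k+1$ has $c(p)\cap W=\{k,k+\delta_k\}$ with $2\le\delta_k\le w-2$.

Now take $A=\{2,3\}$ and $B=\{4,\dots,w+1\}$, and put $s=2+\delta_2$, $t=3+\delta_3$. For the pairs 13 and 24, expression (5) equals
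$$-\rho\,\langle e_{w+1|s},\,e_{4|t}\rangle.$$
If $t>s$, then $e_{w+1|s}$ is orthogonal to $X_4$ but not to $X_t$, so the expression is nonzero. Therefore $t\le s$, that is, $\delta_3<\delta_2$. By rotation, $\delta_{k+1}<\delta_k$ all around the cycle, which is impossible.

**Necessity of (ii):** On a chordless dashed cycle $W$, the sets $c(p)\cap W$ give an orthogonal property of that cycle. By duality, this contradicts the necessity of (i).

**Necessity of (iii):** Fix a response component $g$ with past $P$, and any distribution of $X_P$ allowed by the model. Let $X_g$ be independent of $X_P$, with any covariance matrix $\Omega$ allowed by the dashed lines. For $A\subseteq g$, let $\Pi_A$ be the orthogonal projection of $L_P$ onto $M_A=L_P\ominus L_{\mathrm{pa}(A)}$.

We consider only missing edges $p=ij$ with $i\in g$ and $j\in P$. Let $A_p$ be the largest connected subset of $i\cup(c(p)\cap g)$ that contains $i$. Then
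$$\psi_p=x_py_p,\qquad x_p=e_{i|A_p\setminus i},\qquad y_p=e_{j|c(p)\cap P}.$$
The vector $y_p$ does not depend on $\Omega$, and (5) equals $\langle x_p,x_q\rangle\langle y_p,y_q\rangle$.

For a connected set $A$, every entry of $\Omega_A^{-1}$ is a nonzero rational function of $\Omega$, since it is positive when all dashed lines have negative covariances. So in the residual of one member of $A$ given the others, no coefficient vanishes identically.

*Claim 1: $y_p\in M_{A_p}$.* Let $k\in A_p$ and $a\in\mathrm{pa}(k)$. Replacing $X_k$ by $X_k+\beta X_a$ keeps the distribution in the model, so the partial covariance of $i,j$ given $c(p)$ stays zero. Its derivative at $\beta=0$ is, up to a positive factor, $\langle X_a,y_p\rangle$ times the coefficient of $X_k$ in $x_p$. Hence $\langle X_a,y_p\rangle=0$.

It follows that the $\psi_p$ lie in $\mathcal N=\bigoplus_{k\in g}X_k\otimes M_{\{k\}}$. Their number equals the dimension of $\mathcal N$, so they are an orthonormal basis of it.

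*Claim 2: for connected $A$,*
$$\Pi_A=\sum_{p=ij:\ i\in A\subseteq A_p}y_py_p^{\mathsf T}.\tag{6}$$
Take $\Omega_A=\Lambda+\varepsilon I$, where $\Lambda$ is the Laplacian matrix of the dashed graph on $A$, and let the rest of $X_g$ be independent. Let $z$ be the standardized sum of $X_A$. For $y\in M_A$ we have $zy\in\mathcal N$, so
$$\|y\|^2=\sum_p\langle z,x_p\rangle^2\langle y,y_p\rangle^2.$$
As $\varepsilon\to0$, there are three cases.

- If $i\notin A$, then $\langle z,x_p\rangle=0$.
- If $i\in A\not\subseteq A_p$, then $x_p$ involves only a proper subset of $A$. Its coefficients stay bounded, because proper principal submatrices of $\Lambda$ are positive definite. Since $\langle z,X_k\rangle=(\varepsilon/|A|)^{1/2}$ for $k\in A$, we get $\langle z,x_p\rangle\to0$.
- If $i\in A\subseteq A_p$, then $\langle z,x_p\rangle^2=1/\{\varepsilon|A|(\Omega_A^{-1})_{ii}\}\to1$.

In the last case, $y_p\in M_A$ by Claim 1. This proves (6).

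*Claim 3: if $A_p\cup A_q$ is connected and neither set contains the other, then $y_p\perp y_q$.* Write $A=A_p$ and $A'=A_q$, and let $i$ and $k$ be the nodes of $p$ and $q$ in $g$. It suffices to show that
$$(\Omega_A^{-1}\,\Omega_{AA'}\,\Omega_{A'}^{-1})_{ik},\tag{7}$$
a positive multiple of $\langle x_p,x_q\rangle$, does not vanish identically.

Take a shortest dashed path within $A\cup A'$ from $A\setminus A'$ to $A'\setminus A$, with endpoints $s$ and $s'$. Its inner nodes lie in $A\cap A'$. Let $\alpha$ be the coefficient vector, and $\tau$ the variance, of the unstandardized residual of $X_s$ given $X_{A\setminus s}$. Then $\Omega_A^{-1}$ is the sum of $\alpha\alpha^{\mathsf T}/\tau$ and of $\Omega_{A\setminus s}^{-1}$ padded with zeros. Define $\alpha'$ and $\tau'$ likewise for $s'$ and $A'$.

The entries $\Omega_{ss}$ and $\Omega_{s's'}$ enter (7) only through $\tau$ and $\tau'$, respectively. The coefficient of $1/(\tau\tau')$ in (7) is
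$$\alpha_i\cdot\alpha'_k\cdot\alpha^{\mathsf T}\Omega_{AA'}\alpha'.$$
The first two factors are nonzero rational functions, by connectedness. So is the third: when only the lines of the chosen path have nonzero covariances, it is the partial covariance of $s,s'$ given the inner nodes, which is nonzero. This proves the claim.

Now let $A$, $B$ and $A\cup B$ be connected, and put $\Pi=\Pi_{A\cup B}$. Take a term $p$ of (6) for $A$ and a term $q$ for $B$. By Claim 3, either $y_p\perp y_q$, or one of $A_p,A_q$ contains $A\cup B$. In the second case, $y_p$ or $y_q$ lies in $M_{A\cup B}$ by Claim 1. Hence
$$0=(I-\Pi)\,\Pi_A\Pi_B\,(I-\Pi)=\Pi_A\Pi_B-\Pi.$$
So $\Pi_A$ and $\Pi_B$ commute, as do the projections onto $L_{\mathrm{pa}(A)}$ and $L_{\mathrm{pa}(B)}$. This is the conditional independence corresponding to (iii). It holds throughout $\mathcal M(G)$, so it is a separation.

**Sufficiency:** For the context graph, use (P5) in an equivalent DAG, which exists by (i). For the dashed graph of a component $g$ with past $P$, use the dual of such a property, which exists by (ii), and add $P$ to each conditioning set. Within each of these two groups, the $\psi_p$ are orthogonal by Theorem 1 and duality.

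It remains to treat missing arrows into $g$. For $j\in P$, the nodes of $g$ that do not have $j$ as a parent split into maximal connected sets, which we call *blocks*. For a block $B$, let $U_B$ be the set of all $j\in P$ that give rise to it. Each missing edge between $g$ and $P$ belongs to exactly one product $B\times U_B$. For $i\in B$ and $j\in U_B$, put
$$c(ij)=\mathrm{pa}(B)\ \cup\ \{k\in B:k>i\}\ \cup\ \{l\in U_B:l>j\}.\tag{8}$$

Let $E_B$ be the span of $\eta_B$, and let $V_B=L_{\mathrm{pa}(B)\cup U_B}\ominus L_{\mathrm{pa}(B)}$. The residuals of $i$ and $j$ given (8) are members of the Gram–Schmidt bases of $E_B$ and $V_B$, respectively. These two spaces are orthogonal, so (8) is a separating set. The $\psi_p$ of the block form an orthonormal basis of $E_B\otimes V_B$.

Take distinct blocks $A,B$, labelled so that $A\not\subseteq B$. If $A\cup B$ is not connected, then $E_A\perp E_B$. If it is connected, some node of $A\setminus B$ is a dashed neighbour of $B$. By the maximality of $B$, this node has every member of $U_B$ as a parent, so $U_B\subseteq\mathrm{pa}(A)\setminus\mathrm{pa}(B)$. By (iii), the regression of $X_{U_B}$ on $X_{\mathrm{pa}(B)}$ involves only $\mathrm{pa}(A)\cap\mathrm{pa}(B)$. Hence $V_B\subseteq L_{\mathrm{pa}(A)}$, and $V_A\perp V_B$. In both cases, (5) vanishes between the two blocks.

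For all remaining combinations of missing edges, one factor of one product is orthogonal to both factors of the other, because each $\eta_g$ is independent of its past. So the property is orthogonal.

Finally, let any regular Gaussian distribution satisfy the listed independences. By (4) and duality, the context variables have the required zero concentrations, and each component has the required zero covariances given its past.

Assume inductively that $X_P$ follows its model. By contraction, the statements (8) give $B\perp\!\!\!\perp U_B\mid\mathrm{pa}(B)$, so $X_i\perp V_B$ for $i\in B$. For fixed $i$, the spaces $V_B$ with $i\in B$ are mutually orthogonal subspaces of $L_P\ominus L_{\mathrm{pa}(i)}$. Their dimensions add up to $|P\setminus\mathrm{pa}(i)|$, so they span it. Thus $i$ depends on its past only through its parents, and the distribution belongs to the model. $\square$

The construction uses (iii) only for pairs of blocks. There are at most $d^2$ blocks, so the criterion can be checked in polynomial time.

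Every DAG has an orthogonal property, but (P3) can be far from orthogonal.

**Corollary 2.** *For every nominal level in $(0,1/2)$, there are Gaussian DAG models in which the d-separation test rejects the true graph with limiting probability arbitrarily close to $1/2$.*

*Proof.* Take three layers: $k$ uncoupled sources $j_1,\dots,j_k$, a complete middle layer of $k-1$ nodes, and a complete last layer of $\ell$ nodes. Include all arrows from the sources to the middle layer and from the middle layer to the last. Then $2m=k(k-1)+2k\ell$.

Let the sources and the last layer be independent standard Gaussian variables. Let the $s$th middle variable be $X_{j_s}-X_{j_{s+1}}$ plus independent noise of variance $\varepsilon$. As $\varepsilon\to0$, the residuals of all sources given the middle layer become identical. By (5), the $k$ limiting statistics of each node in the last layer then coincide, and all other pairs of statistics are uncorrelated.

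Letting $n\to\infty$ and then $\varepsilon\to0$, the law of $C$ therefore tends to that of $\chi^2_{k(k-1)}+k\chi^2_{2\ell}$, with independent summands. As $\ell\to\infty$, the rejection probability tends to $1-\Phi(z/\sqrt k)$, where $z$ is the upper Gaussian quantile of the nominal level. Now let $k$ grow. $\square$

The case $k=2$, $\ell=1$ is the four-node graph of Section 3. There, the limiting size of a nominal 5% test approaches $\Pr(\chi_2^2+2\chi_2^2>12.59)\approx8.4\%$.

## 5 Discussion

The four pairwise properties of Sadeghi and Wermuth define the same Gaussian model, but none of them gives independent tests in general. The two theorems divide regression graphs into three classes.

For graphs equivalent to a DAG, exact independence is attainable, and Theorem 1 lists all ways of attaining it. In particular, replacing joint parents by (P5) makes the d-separation test exact, with the same number of tests.

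For the other graphs that satisfy Theorem 2, such as a covariance chain of four nodes, independence is attainable in the limit but at no sample size $n\ge d^2$. For all remaining graphs, including seemingly unrelated regressions with coupled regressors, no choice of conditioning sets makes Fisher's test keep all its levels, even in the limit. A combined test must then allow for the covariances (5).

Three matters are not settled here. The bound $n\ge d^2$ is used only in Lemma 1 and is not claimed to be sharp. Theorem 2 classifies graphs, but does not list all orthogonal properties of a given graph. Both theorems concern Gaussian distributions, and discrete responses need a separate treatment.
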